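# The Noisy Giving Game and its Threshold for the Community Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents passes tokens around, and each agent remembers how much the others have given it. In Weijland's Giving Game the holder of the token always gives to a largest donor, and one pair of agents ends up keeping the token. Question: how much loyalty does it take for such closed communities to form?

We let an agent choose a neighbor with probability proportional to $W(x)$, where $x$ is the amount received from that neighbor. We allow any finite connected network of at least three agents and finitely many weighted tokens, moved in any order. For log-concave $W$ of polynomial growth, under a mild smoothness and tail condition, we prove that play almost surely breaks up into disjoint pairs if and only if $\int_0^\infty dx/W(x)<\infty$. Otherwise every agent keeps giving to every neighbor.

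For $W(x)=(1+x)^\alpha$ there are three phases: uniform exchange for $0<\alpha<1$, a random symmetric pattern of exchange for $\alpha=1$, and closed pairs for $\alpha>1$. With a single token, a closed pair also forms under logit choice, however strong the noise.

**INTRODUCTION**

In the Giving Game [1] the agent that holds the token submits it to an agent from whom it has received most. Weijland proved that the token eventually alternates between two agents. He called this the *Community Effect*, offered it as a model of clientelism, and asked under which conditions it holds in richer games. Among the features he proposed are multiple tokens, weights, and the option to keep stock.

His proof relies on perfect loyalty: once two agents prefer each other, the token cannot leave them. Suppose that agents merely *tend* to favor their donors, with odds given by a function $W$. Then the token can leave any pair, and any neglected relation can revive. We determine how strong the tendency must be for communities to form nevertheless.

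The results hold on every finite connected network with at least three agents, and from every initial history. Except in item 4, they allow any finite number of weighted tokens, and an adversary who watches the game may decide which token moves next.

1. If $\int_0^\infty 1/W=\infty$, then almost surely every agent gives to every neighbor infinitely often (Theorem II.3).
2. If $\int_0^\infty 1/W<\infty$ and $W$ is regular, then almost surely all gifts eventually stay within disjoint pairs (Threshold Theorem V.2). Regular functions are log-concave, grow polynomially, and meet the smoothness and tail conditions of Definition I.3. For instance, $W(x)=(x+e)\log^p(x+e)$ with $p\ge0$ gives the Community Effect exactly when $p>1$.
3. For $W(x)=(1+x)^\alpha$ with $0<\alpha<1$, all relations get the same share of the gifts in the long run. For $\alpha=1$ the shares converge to a random positive symmetric limit, which can lie near any symmetric pattern (Theorem VII.2).
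4. With one token, the Community Effect holds for every log-concave $W$ with $\int_0^\infty x^2/W(x)\,dx<\infty$. This includes the logit rule $W(x)=e^{\beta x}$ for every $\beta>0$ (Theorem VI.2).

The same integral test governs edge-reinforced random walks [3, 4, 5], in which crossing an edge makes it more attractive in both directions. Here a gift from $A$ to $B$ only makes the *return* gift more attractive. The tokens therefore follow a non-reversible chain, and debts can build up around cycles. Our main tool is the Debt Theorem III.3, which bounds these debts by a martingale built from spanning trees. Section IV deduces that a lasting community must keep all its relations almost equally strong. Section V shows that this state cannot persist. Earlier work is discussed in Section VIII.

## I DEFINITION

The agents are the $N\ge2$ vertices of a finite connected graph $G$. In [1] this graph is complete. Each edge $\{i,j\}$ gives two *arcs* $ij$ and $ji$, and $m$ is the number of arcs. The preference matrix has a cell $x_{ij}\ge0$ for each arc, in row $i$ and column $j$. It records what $i$ has given to $j$, on top of an arbitrary initial value. Its *twin* is $x_{ji}$.

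There are $K$ tokens with positive weights $w_1,\dots,w_K$ and arbitrary initial holders. We choose the unit so that all weights are at most 1. A *schedule* names the token to be moved at each step, as a function of the history so far. It may leave any token in stock for as long as it likes. Randomized schedules are covered by conditioning on their private randomness.

DEFINITION I.1 A *loyalty function* is a nondecreasing, continuously differentiable function $W:[0,\infty)\to(0,\infty)$. In the *noisy Giving Game*, each step $t=0,1,2,\dots$ runs as follows:

a) The holder $i$ of the scheduled token submits it to neighbor $j$ with probability
$$q_{ij}=\frac{W(x_{ji})}{Z_i},\qquad Z_i=\sum_l W(x_{li}).$$

b) The cell $x_{ij}$ increases by the weight of that token.

DEFINITION I.2 A play *stabilizes* if there are disjoint pairs of agents such that, from some step on, every gift is made within one of these pairs.

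EXAMPLE Take $W(x)=(1+x)^2$ and one token of weight 1, held by $A$ in Figure 1.

|   | *A* | *B* | *C* |
|---|---|---|---|
| *A* |   | 1 | 0 |
| *B* | 3 |   | 2 |
| *C* | 1 | 1 |   |

*Figure 1. Agent A reads its own column and chooses B or C with odds 16 : 4.*

Suppose first that $B$ and $C$ are not neighbors. Then each of them returns the token at once, and the choices of $A$ form an urn process. By Rubin's theorem (see [2]), one of the two eventually wins all draws exactly when $\sum_n 1/W(n)<\infty$.

In the triangle this reasoning fails. The token may travel along $ABCA$, and then $A$'s choice of $B$ has increased its preference for $C$.
[END EXAMPLE]

NOTATION We write
$$L=\log W,\qquad f=1/W,\qquad R(x)=\int_x^\infty f(s)\,ds .$$
The *production* of agent $i$ is its row sum $o_i=\sum_j x_{ij}$. A quantity with argument $t$ is evaluated just before step $t$, and $\Delta$ denotes its change in that step. The history before step $t$ is $\mathcal F_t$, the holder of token $\kappa$ is $p_\kappa(t)$, and $w$ is the weight of the token being moved. The largest cell is $n(t)$. It lies between two constant multiples of $t$ for $t\ge1$. Positive constants $c,C$ may change from line to line.

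Tokens are neither created nor destroyed. So there is a constant $J$ such that, at all times and for every set $S$ of agents,
$$\Big|\sum_{i\in S,\ j\notin S}(x_{ij}-x_{ji})\Big|\le J. \tag{1}$$
In particular, the column sum of $i$ differs from $o_i$ by at most $J$.

DEFINITION I.3 A loyalty function is *regular* if:

a) $L$ is concave and twice continuously differentiable;

b) $xL'(x)$ tends to some $\alpha\in(0,\infty)$, and $x^2L''(x)$ is bounded;

c) in case $R(0)<\infty$, also $R(e^x)/R(x^3)\to0$ as $x\to\infty$.

Condition b) gives $W(x)=x^{\alpha+o(1)}$. Hence c) is automatic unless $\alpha=1$, where it excludes integrals that converge extremely slowly. The functions $(1+x)^\alpha$ with $\alpha>0$ and $(x+e)\log^p(x+e)$ with $p\ge0$ are all regular.

For regular $W$ and fixed $k\ge1$, $k'\ge0$ we have
$$\frac{c}{1+x}\le L'(x)\le\frac{C}{1+x},\qquad W(kx+k')\le C\,W(x),\qquad R(x)\le C\,R(kx+k'). \tag{2}$$
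The first statement follows from a) and b), and each of the others follows from the preceding one by integration. If moreover $R(0)<\infty$, then $\alpha\ge1$, and so
$$x^{0.9}f(x)\ \text{ is decreasing for large }x. \tag{3}$$

We use standard martingale theory as in [6]. In particular we use Lévy's zero–one law: $P(\mathcal E\mid\mathcal F_t)\to1$ almost surely on any event $\mathcal E$ determined by the play.

## II CLOCKS

The schedule may leave an agent idle for a long time. We therefore give each agent a clock of its own.

DEFINITION II.1 The *clock* $\tau_i(t)$ is the sum of $w/Z_i$ over the steps before $t$ at which $i$ submits. The *tally* $I_{ij}(t)$ is the sum of $w f(x_{ji})$ over the steps before $t$ at which $i$ gives to $j$. We put $Y_{ij}=I_{ij}-\tau_i$.

LEMMA II.2 For every arc $ij$:

a) $Y_{ij}$ is a martingale, and $I_{ij}/\tau_i\to1$ almost surely on the event $\{\tau_i\to\infty\}$;

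b) $\displaystyle\tau_i(t)\ge\frac1N\int_{o_i(0)+J}^{o_i(t)+J}f$;

c) if $W$ is regular and $R(0)<\infty$, then $\tau_i(\infty)-\tau_i(t)\le C\,R(o_i(t))$ with deterministic $C$.

PROOF a) When $i$ submits, the expected increment of $I_{ij}$ is $q_{ij}\,wf(x_{ji})=w/Z_i$. The increments of $I_{ij}$ lie in $[0,f(0)]$, so the predictable variation satisfies $\langle Y_{ij}\rangle\le f(0)\tau_i$. A square-integrable martingale converges where its predictable variation stays bounded, and is of smaller order than that variation elsewhere. So $Y_{ij}=o(\tau_i)$ on $\{\tau_i\to\infty\}$.

b) By (1) we have $Z_i\le N\,W(o_i+J)$. Hence $w/Z_i\ge\frac1N\int_{o_i}^{o_i+w}f(s+J)\,ds$. Sum over the submissions of $i$.

c) Some cell in column $i$ is at least $(o_i-J)/N$. By (2) this gives $W(o_i+1)\le CZ_i$, and so $w/Z_i\le C\int_{o_i}^{o_i+w}f$. Sum over the submissions from step $t$ on. □

THEOREM II.3 If $\int_0^\infty 1/W=\infty$, then almost surely every agent gives to every neighbor infinitely often.

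PROOF Some agent $i$ has $o_i\to\infty$. By Lemma II.2, $\tau_i\to\infty$ and $I_{ij}\to\infty$ for every neighbor $j$. So $i$ gives to $j$ infinitely often, and $o_j\to\infty$ by (1). Since $G$ is connected, the argument reaches all agents. □

All tallies of an agent follow the same clock. However, the tally of a cell is computed from the value of its *twin*. To compare the cells in a row, we must first show that twins stay close together.

## III DEBTS

In this section $W$ is log-concave, that is, $L$ is concave.

DEFINITION III.1 For $a\ge b\ge 0$ the *debt* of the twin values $a,b$ is
$$D(a,b)=D(b,a)=\int_b^a\big(L(s)-L(b)\big)\,ds .$$
The *total debt* $D(t)$ is the sum of $D(x_{ij}(t),x_{ji}(t))$ over all edges.

LEMMA III.2 For all $a,b,w\ge0$:

a) $D(a,b)\ge\frac12|a-b|\,|L(a)-L(b)|$;

b) $D(a+w,b)-D(a,b)\le\int_a^{a+w}(L(s)-L(b))\,ds$.

PROOF Part a) holds because the graph of $L$ lies above its chords. For b), the derivative of $D(a,b)$ in $a$ is $L(a)-L(b)$ if $a\ge b$. If $a<b$ it is $-(b-a)L'(a)$, which is at most $L(a)-L(b)$ by concavity. Integrate. □

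Give each arc $kl$ the rate $W(x_{lk})$. For a spanning tree of $G$ with all its edges directed towards $i$, take the product of the rates of its arcs. Let $T_i$ be the sum of these products over all spanning trees. The Markov chain tree theorem (see [7]) states that $(T_i)$ is an invariant measure for these rates:
$$\sum_j T_j\,W(x_{ij})=T_iZ_i\qquad\text{for every }i. \tag{4}$$
Let $\Lambda(t)$ be the sum of $L(x_{ij}(t))$ over all arcs.

THEOREM III.3 (DEBT) Let $W$ be log-concave and $\lambda>0$. With probability at least $1-e^{-\lambda}$ we have, for all $t$,
$$D(t)\le D(0)+K\max_{i,j}\log\frac{T_i(0)}{T_j(0)}+(K+1)\big(\Lambda(t)-\Lambda(0)\big)+\lambda .$$

PROOF If $i$ gives to $j$ at step $s$, put
$$\rho_s=\frac{T_j\,W(x_{ij})}{T_i\,W(x_{ji})},$$
with all values taken before the step. By (4),
$$E[\rho_s\mid\mathcal F_s]=\sum_j\frac{T_jW(x_{ij})}{T_iZ_i}=1 .$$
The weight $w=w(s)$ is determined by $\mathcal F_s$ and is at most 1. So $E[\rho_s^{\,w}\mid\mathcal F_s]\le1$ by Jensen's inequality, and $\prod_{s<t}\rho_s^{\,w(s)}$ is a positive supermartingale starting at 1. By the maximal inequality, with probability at least $1-e^{-\lambda}$,
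$$\sum_{s<t}w(s)\log\rho_s\le\lambda\qquad\text{for all }t. \tag{5}$$

Consider one gift from $i$ to $j$, with $a=x_{ij}$ and $b=x_{ji}$. Then $\Delta\Lambda=L(a+w)-L(a)$. Lemma III.2b and $w\le1$ give
$$\Delta D\le w\big(L(a)-L(b)\big)+\Delta\Lambda .$$
Next put $\Theta(t)=\sum_\kappa w_\kappa\log T_{p_\kappa(t)}(t)$. The gift changes one rate, which occurs at most once in any tree. So each $\log T_k$ increases by an amount between $0$ and $\Delta\Lambda$. Moving the token first and updating the rate afterwards, we find
$$\Delta\Theta\le w(\log T_j-\log T_i)+K\,\Delta\Lambda .$$
The two inequalities add up to $\Delta D+\Delta\Theta\le w\log\rho_s+(K+1)\Delta\Lambda$. Sum this over $s<t$ and use (5). Finally, no $T_k$ ever decreases, so $\Theta(t)-\Theta(0)\ge-K\max_{i,j}\log(T_i(0)/T_j(0))$. □

In the next corollary and in Section IV, the constants in $O(\cdot)$ may depend on the play.

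COROLLARY III.4 Let $W$ be regular. Almost surely the following hold.

a) $D(t)=O(\log t)$, and $|x_{ij}-x_{ji}|=O(\sqrt{t\log t})$ for every arc.

b) If $x_{ij}+x_{ji}\ge(\log n(t))^3$ for all large $t$, then $x_{ij}\to\infty$ and $|x_{ij}-x_{ji}|=O(x_{ij}^{2/3})$. In that case
$$f(x_{ji})=f(s)\big(1+O(s^{-1/3})\big)\qquad\text{for }x_{ij}\le s\le x_{ij}+1 . \tag{6}$$

PROOF We have $\Lambda(t)=O(\log t)$, so Theorem III.3 with $\lambda\to\infty$ gives $D(t)=O(\log t)$. Let $z$ be the larger of the two twins. Lemma III.2a and (2) give $(x_{ij}-x_{ji})^2=O((1+z)\log t)$, which proves a). In case b) we have $\log t=O(z^{1/3})$. So the twins differ by $O(z^{2/3})$, and both are asymptotic to $z$. Now (6) follows from the bound on $L'$ in (2). □

## IV LEVEL PLAY

(\*) In this section and in Lemma V.1, $W$ is regular and $R(0)<\infty$.

Let $\mathcal E$ be the event that every edge of $G$ carries infinitely many gifts, in one direction or the other. We study what the play must look like on $\mathcal E$. The first lemma says that no edge can fall very far behind.

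LEMMA IV.1 Almost surely on $\mathcal E$, every edge has $x_{ij}+x_{ji}\ge(\log n(t))^3$ for all large $t$.

PROOF Consider a set $S$ of agents and a set $Q$ of arcs, of one of two kinds:

(i) $S$ is a proper nonempty set of agents, and $Q$ consists of all arcs leaving $S$;

(ii) $S$ consists of the two ends of an edge, and $Q$ of its two arcs.

Let $V=\sum_{ij\in Q}x_{ij}$. In both cases $x_{ji}\le V+J$ for $ij\in Q$, and $V\to\infty$ on $\mathcal E$. For kind (i) these facts follow from (1).

A gift along $ij\in Q$ lowers $R(V)$ by at most $wf(V)$. By (2) this is at most $Cwf(x_{ji})=C\Delta I_{ij}$. On $\mathcal E$ the total decrease from step $t$ on is all of $R(V(t))$. Taking conditional expectations and using Lemma II.2a and c, we get
$$R(V(t))\,P(\mathcal E\mid\mathcal F_t)\le C\sum_{ij\in Q}E\big[\tau_i(\infty)-\tau_i(t)\mid\mathcal F_t\big]\le C\sum_{i\in S}R(o_i(t)).$$
By Lévy's zero–one law, almost surely on $\mathcal E$ we have, for all large $t$ and all choices of $(S,Q)$,
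$$R(V(t))\le C\sum_{i\in S}R(o_i(t)). \tag{7}$$

Fix such a $t$ and write $n=n(t)$. We show that $R(o_i)\le CR(n)$ for all agents $i$. This holds for an agent whose row contains the largest cell. Suppose that it holds on a proper set $S$. Then (7) for kind (i) gives $R(V)\le CR(n)$. Some arc $ij$ leaving $S$ has $x_{ij}\ge V/m$, so $V\le m(o_j+J)$. By (2), $R(o_j)\le CR(V)\le CR(n)$, and we may add $j$ to $S$. After $N-1$ rounds all agents are included, with a constant independent of $t$.

Now (7) for kind (ii) gives $R(x_{ij}+x_{ji})\le CR(n)$ for every edge. By Definition I.3c we have $CR(n)<R((\log n)^3)$ for large $n$. Since $R$ is decreasing, the lemma follows. □

LEMMA IV.2 Almost surely on $\mathcal E$, any two cells differ by $O(t^{2/3})$.

PROOF By Lemma IV.1, Corollary III.4b applies to every arc. Fix an arc $ij$, write $a=x_{ij}$ and $b=x_{ji}$, and put $\gamma(a)=f(a)(1+a)^{2/3}$. By (3), $\gamma$ is eventually decreasing and $\int_a^\infty f(s)s^{-1/3}ds=O(\gamma(a))$. Summing (6) over the gifts from $i$ to $j$ gives
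$$I_{ij}(\infty)-I_{ij}(t)=R(a(t))+O(\gamma(a(t))). \tag{8}$$

Next consider the martingale
$$\widetilde Y(t)=\sum_{s<t}\mathbf 1\{f(b(s))\le2f(a(s))\}\,\frac{\Delta Y_{ij}(s)}{\gamma(a(s))}.$$
The conditional variance of $\Delta Y_{ij}$ is at most the conditional mean of $(\Delta I_{ij})^2$. So $E\,\widetilde Y(t)^2$ is at most the expected sum of $4w^2(1+a)^{-4/3}$ over all gifts from $i$ to $j$. This sum is bounded by a constant, and hence $\widetilde Y$ converges almost surely.

On $\mathcal E$ the indicator is eventually 1, and $\gamma(a(s))$ is eventually nonincreasing in $s$. Summation by parts gives $Y_{ij}(\infty)-Y_{ij}(t)=O(\gamma(a(t)))$. Together with (8),
$$R(x_{ij}(t))=\tau_i(\infty)-\tau_i(t)+O\big(\gamma(x_{ij}(t))\big).$$

The clock term does not depend on $j$. So two cells $a\le a'$ in row $i$ satisfy $R(a)-R(a')=O(\gamma(a))$. On the other hand, by (2),
$$R(a)-R(a')\ge f(2a)\min(a'-a,\,a)\ge c\,f(a)\min(a'-a,\,a).$$
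Hence $a'-a=O(a^{2/3})=O(t^{2/3})$. The same bound holds for twins. As $G$ is connected, any two cells are linked by a chain of such comparisons. □

DEFINITION IV.3 Let $u(t)$ be the mean of all cells. Step $t$ is *level* if $|x_{ij}(t)-u(t)|\le u(t)^{0.7}$ for every arc.

Note that $\Delta u=w/m$, so $ct\le u(t)\le Ct$ for $t\ge1$. By Lemma IV.2, almost surely on $\mathcal E$ all sufficiently late steps are level.

## V STABILITY

We now show that level play cannot last. The lead of one edge over another, multiplied by $f(u)$, turns out to be almost a martingale. Level play forces this quantity to tend to zero, but it fluctuates too much to reach a prescribed limit.

LEMMA V.1 If $G$ has at least two edges, then $P(\mathcal E)=0$.

PROOF Suppose $P(\mathcal E)>0$. Then for some $t_0$ the event $\mathcal A$ that all steps $t\ge t_0$ are level has positive probability. All constants in this proof are deterministic, and all estimates concern large $t$.

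Choose distinct edges $e,e'$. Put $\zeta_{ij}=1$ on both arcs of $e$, $\zeta_{ij}=-1$ on both arcs of $e'$, and $\zeta_{ij}=0$ elsewhere. The *lead* is $U=\sum\zeta_{ij}x_{ij}$. At level steps $U=O(t^{0.7})$.

The drift of $U$ depends on where the tokens are. To remove this dependence, we solve the linear system
$$\sum_jq_{ij}(\zeta_{ij}+h_j-h_i)=\mu\quad\text{for all }i,\qquad\sum_ih_i=0 \tag{9}$$
for $(h,\mu)$. It has a unique solution. Indeed, in the homogeneous system, averaging over the stationary distribution of $q$ gives $\mu=0$. Then $h$ is harmonic for an irreducible chain, hence constant, hence zero.

By Cramer's rule, $(h,\mu)$ is bounded and Lipschitz on the compact set of transition matrices on $G$ whose entries on arcs are at least $1/(2N)$. At a level step, $q_{ij}=1/\deg(i)+O(t^{-0.3})$, and the step changes $q$ by $O(1/t)$. So at level steps
$$h(t)=h^0+O(t^{-0.3}),\qquad\Delta h=O(1/t), \tag{10}$$
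where $h^0$ is the solution for simple random walk.

CLAIM 1: At level steps, $\mu=L'(u)U/m+O(t^{-0.6})$. In particular $\mu=O(t^{-0.3})$.

Multiply (9) by $Z_i$ and sum over $i$. Since $\zeta$ is symmetric, this gives
$$\mu\sum_{ij}W(x_{ij})=\sum_{ij}\zeta_{ij}W(x_{ij})+\sum_jh_j\sum_i\big(W(x_{ji})-W(x_{ij})\big).$$
We have $W''/W=L'^2+L''=O(x^{-2})$, so every cell $x$ satisfies
$$W(x)=W(u)\big(1+L'(u)(x-u)+O(t^{-0.6})\big).$$
Insert this and divide by $W(u)$. The sum on the left becomes $m+O(t^{-0.6})$. The first sum on the right becomes $L'(u)U+O(t^{-0.6})$, because $\sum\zeta_{ij}=0$. The last sum becomes $O(t^{-0.6})$, because $\sum_i(x_{ji}-x_{ij})$ is bounded by (1). This proves the claim.

Define the corrected lead
$$\widehat U(t)=U(t)+\sum_\kappa w_\kappa\,h_{p_\kappa(t)}(t).$$
If $i$ gives to $j$ at step $t$, put $\xi_t=w(\zeta_{ij}+h_j-h_i-\mu)$. By (9), $E[\xi_t\mid\mathcal F_t]=0$. At level steps $\xi_t$ is bounded.

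CLAIM 2: At level steps, $\Delta\big(f(u)\widehat U\big)=f(u)\big(\xi_t+O(t^{-0.6})\big)$.

By (10) we have $\Delta\widehat U=\xi_t+w\mu+O(1/t)$ and $\widehat U=U+O(1)$. Also
$$f(u+w/m)=f(u)\big(1-wL'(u)/m+O(t^{-2})\big).$$
Therefore $\Delta(f(u)\widehat U)=f(u)\big(\xi_t+w\mu-wL'(u)U/m+O(1/t)\big)$, and Claim 1 gives the result.

By Lévy's zero–one law there is a sequence of histories, of lengths $t\to\infty$, given which the probability of $\mathcal A$ tends to 1. From now on we condition on such a history. Put
$$\sigma=f(t)\sqrt t,\qquad X=\sum_{s\ge t}\mathbf 1\{s\text{ is level}\}\,f(u(s))\,\xi_s .$$
The terms of $X$ are martingale differences bounded by $Cf(s)$, and $\sum_{s\ge t}f(s)^2\le C\sigma^2$ by (3). So the series converges, $EX=0$, and Azuma's inequality gives $EX^4\le C\sigma^4$.

CLAIM 3: $EX^2=o(\sigma^2)$.

On $\mathcal A$ we have $f(u(s))\widehat U(s)=O(f(s)s^{0.7})$, which tends to 0 by (3). Also $\sum_{s\ge t}f(s)s^{-0.6}=O(f(t)t^{0.4})=o(\sigma)$. Summing Claim 2 over $s\ge t$ therefore gives
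$$X=-f(u(t))\,\widehat U(t)+o(\sigma)\qquad\text{on }\mathcal A .$$
The first term is fixed by the history. So if $X'$ is an independent copy of $X$, then $(X-X')/\sigma\to0$ in probability. The fourth moments are bounded, and hence $2EX^2=E(X-X')^2=o(\sigma^2)$.

CLAIM 4: $EX^2\ge c\sigma^2$.

The values of $\zeta_{ij}+h^0_j-h^0_i$ on the two arcs of $e$ add up to 2. Choose an arc of $e$ on which the value is at least 1. By (10) and Claim 1, a gift along this arc at a late level step $s$ has $\xi_s\ge\frac12\min_\kappa w_\kappa$.

Between steps $t$ and $2t$ the mean $u$ grows by at least $ct$. On $\mathcal A$ every cell does so too, so the chosen arc carries at least $ct$ gifts in this period. Throughout the period $f(u(s))\ge cf(t)$ by (2). Hence
$$EX^2=E\sum_{s\ge t}\mathbf 1\{s\text{ is level}\}\,f(u(s))^2\xi_s^2\ \ge\ c\,t\,f(t)^2\,P(\mathcal A)\ \ge\ c\sigma^2 .$$

Claims 3 and 4 contradict each other. □

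THEOREM V.2 (THRESHOLD) Let $W$ be regular and $N\ge3$. For every initial matrix, every finite set of weighted tokens and every schedule:

1. If $\int_0^\infty 1/W<\infty$, the play stabilizes almost surely.
2. If $\int_0^\infty 1/W=\infty$, the play almost surely does not stabilize.

PROOF Part 2 follows from Theorem II.3. For part 1, consider the graph of the edges that carry infinitely many gifts. We must show that almost surely none of its components has two or more edges.

Suppose otherwise. For a subgraph $G'$, call an edge *forbidden* if it is not in $G'$ but has an end in $G'$. There are finitely many subgraphs and countably many finite histories. So we can fix a connected subgraph $G'$ with at least two edges, and a history, given which the following event has positive probability:

(†) every edge of $G'$ carries infinitely many gifts, and no forbidden edge is used again.

Generate the later choices of each agent from its own sequence of independent uniform random numbers. By Fubini's theorem we can fix the sequences of the agents outside $G'$ so that (†) still has positive probability.

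As long as no forbidden edge is used, no token enters or leaves $G'$, and the whole play is determined by the sequence of gifts inside $G'$. In particular, that sequence determines the next token to be moved inside $G'$, if there is one. This defines a schedule for a game on $G'$ alone. We complete it arbitrarily where it is undefined.

Deleting the forbidden edges can only lower the denominators $Z_i$. So every finite sequence of gifts inside $G'$, with no forbidden edge used, is at most as likely in the original game as in the game on $G'$. This inequality between measures extends from finite sequences to events about infinite sequences. Hence, with positive probability, the game on $G'$ uses all its edges infinitely often. This contradicts Lemma V.1. □

## VI FAST LOYALTY

The logit rule $W(x)=e^{\beta x}$ grows too fast to be regular. For such functions we use the debt in another way. In this section $W$ is log-concave and there is one token, whose weight we take as the unit.

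A *position* $(x,i)$ consists of a matrix and the holder of the token. Put
$$\varphi(a,b)=e^{-D(a,b)}\sqrt{f(a+1)f(b+1)},\qquad\Phi(x)=\prod_{\text{edges }\{k,l\}}\varphi(x_{kl},x_{lk}).$$

LEMMA VI.1 The probability that the play reaches position $(x,i)$ and that $i$ then gives to $j$ is at most $C\,W(x_{ji})\,\Phi(x)$. The constant $C$ does not depend on $x$, $i$ or $j$.

PROOF The matrix $x$ determines the number $t$ of steps. Consider a path to $(x,i)$, with holders $p(0),\dots,p(t)=i$. At step $s$, let $a_s$ be the old value of the cell that increases and $b_s$ the value of its twin. The probability of the path is
$$\prod_{s<t}\frac{W(b_s)}{Z_{p(s)}(s)}=\frac{Z_i(t)}{Z_{p(0)}(0)}\ \prod_{s<t}\frac{W(b_s)}{W(a_s+1)}\ \prod_{s<t}\frac{W(a_s+1)}{Z_{p(s+1)}(s+1)} . \tag{11}$$

The last product is the probability of the reversed path in a game played backwards from $(x,i)$. In that game the holder $l$ picks a neighbor $k$ with probability $W(x_{kl})/Z_l$ and undoes a gift from $k$ to $l$. It stops if the cell would fall below its initial value. So the last products sum to at most 1 over all paths to $(x,i)$.

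For the middle product, concavity gives $L(a+1)-\int_a^{a+1}L\ge\frac12\big(L(a+2)-L(a+1)\big)$. With Lemma III.2b we obtain
$$L(a+1)-L(b)\ge D(a+1,b)-D(a,b)+\tfrac12\big(L(a+2)-L(a+1)\big).$$
This says that $W(b)/W(a+1)\le\varphi(a+1,b)/\varphi(a,b)$. So the middle product is at most $\Phi(x)/\Phi(x(0))$ on every path.

By (11), position $(x,i)$ is reached with probability at most $CZ_i\Phi(x)$. Multiply by $q_{ij}=W(x_{ji})/Z_i$. □

THEOREM VI.2 Let $W$ be log-concave with $\int_0^\infty x^2/W(x)\,dx<\infty$. Then a single token almost surely ends up alternating between two agents.

PROOF By Lemma III.2a,
$$W(b)\,\varphi(a,b)\le\exp\Big(\tfrac12|L(a)-L(b)|\,\big(1-|a-b|\big)\Big)\le e^{L'(0)/2}. \tag{12}$$
By symmetry it follows that $\varphi(a,b)\le Cf(\max(a,b))$.

An edge that has carried $r$ gifts has at most $r+1$ possible pairs of values, and the larger value is at least $r/2$. So the sum of $\varphi$ over these pairs is at most $g_r=C(r+1)f(r/2)$. By assumption $\sum_r r\,g_r<\infty$.

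Suppose two given edges both carry infinitely many gifts. Then for every $k$ there is a step at which one of them carries its $(k+1)$-th gift while the other has already carried more than $k$. Sum the bound of Lemma VI.1 over all such positions and gifts, using (12) for the edge on which the gift is made. The result is at most
$$C(k+1)\Big(\sum_{r>k}g_r\Big)\Big(\sum_{r\ge0}g_r\Big)^{m/2-2}\le C\sum_{r>k}r\,g_r .$$
This tends to 0 as $k\to\infty$. So almost surely only one edge carries infinitely many gifts. □

## VII WEAK LOYALTY

We return to $K$ weighted tokens and an arbitrary schedule, and ask what happens when no community forms. In this section $W(x)=(d+x)^\alpha$ with $d>0$ and $0<\alpha\le1$. The *share* of an arc is $x_{ij}/\sum_{kl}x_{kl}$.

LEMMA VII.1 Almost surely there is $\delta>0$ such that all cells are at least $t^\delta$ for large $t$.

PROOF Constants may depend on the play. By Section II all clocks tend to infinity, so $I_{ij}\ge\tau_i/2$ for large $t$. We claim that for each $\delta>0$ there is $\delta'>0$ such that, for large $t$,
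$$o_i(t)\ge t^\delta\quad\text{implies}\quad x_{ij}(t)\ge t^{\delta'}\text{ for all neighbors }j .$$
This suffices, because some agent has $o_i(t)\ge ct$, we always have $o_j\ge x_{ij}-J$, and $G$ is connected.

If $\alpha<1$, Lemma II.2b gives $f(0)\,x_{ij}\ge I_{ij}\ge c\,t^{\delta(1-\alpha)}$, which proves the claim.

If $\alpha=1$, the same lemma gives $I_{ij}(t)\ge c_1\log t$ for some $c_1>0$. Put $\varepsilon=c_1/(3f(0))$. The gifts made while $x_{ij}\le\varepsilon\log t$ contribute at most $\frac12c_1\log t$ to this tally. At any other gift from $i$ to $j$ before step $t$, the values $a=x_{ij}$ and $b=x_{ji}$ satisfy $D(a,b)\le C\log t\le Ca/\varepsilon$ by Corollary III.4a.

If $b<a/2$, then $D(a,b)\ge\frac a2\big(L(a/2)-L(b)\big)$. So in all cases $L(a/2)-L(b)\le2C/\varepsilon$, and hence $f(b)\le C'f(a+1)$. These gifts therefore contribute at most $C'\log(1+x_{ij}(t)/d)$. As they must contribute at least $\frac12c_1\log t$, the claim follows. □

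THEOREM VII.2 Let $W(x)=(d+x)^\alpha$ with $d>0$.

1. If $0<\alpha<1$, every share converges almost surely to $1/m$.
2. If $\alpha=1$, the shares converge almost surely. The limit is positive on every arc and equal on twins. Every symmetric probability vector on the arcs lies in the support of its distribution.

PROOF By Lemma VII.1, Corollary III.4b applies to every arc. So the ratio of any two twins tends to 1, and (6) holds.

Let $\alpha<1$. Summing (6) gives $I_{ij}\sim x_{ij}^{1-\alpha}/(1-\alpha)$, while $I_{ij}\sim\tau_i$ by Lemma II.2a. So the ratio of two cells in one row tends to 1. As $G$ is connected, part 1 follows.

Let $\alpha=1$. The errors in (6) are now absolutely summable, so $I_{ij}-\log x_{ij}$ converges. Consider the martingale $\widetilde Y$ of Lemma IV.2 with $\gamma$ replaced by 1. It is bounded in $L^2$ because $\int_0^\infty f^2<\infty$, and its indicator is eventually 1. So $Y_{ij}$ converges too, and therefore $\log x_{ij}-\tau_i$ converges. The ratio of two cells in one row thus has a positive finite limit. Hence the shares converge to a positive symmetric limit.

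It remains to find the support. Since it is closed, it suffices to consider a *positive* symmetric probability vector $\nu$. Fix $\varepsilon\in(0,1)$ and a large integer $r$. From here on constants are deterministic and independent of $r$.

With positive probability, in each of the first $r$ steps the submitting agent $i$ chooses a neighbor $j$ with minimal $x_{ij}/\nu_{ij}$. These ratios then stay within a bounded distance of each other in every row. So $x_{ij}(r)=v_i\nu_{ij}+O(1)$ for some numbers $v_i$. By (1), $\sum_j\nu_{ij}(v_i-v_j)=O(1)$ for all $i$. The kernel of this weighted Laplacian consists of the constants, so $v_i-v_j=O(1)$. Hence at step $r$ the numbers
$$y_{ij}=\log\frac{d+x_{ij}}{\nu_{ij}}$$
differ from each other by $O(1/r)$.

Condition on this history. Let $\theta$ be the first later step at which two of the $y_{ij}$ differ by more than $\varepsilon$. For $r\le t\le\theta$ all cells are of order $t$. We use two events.

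First, apply Theorem III.3 from step $r$ with $\lambda=1$. With probability at least $1/2$ it gives $D(t)\le C\log t$ for all $t\ge r$. Then (6) holds up to $\theta$ with a deterministic constant, and
$$I_{ij}(t)-I_{ij}(r)=y_{ij}(t)-y_{ij}(r)+O(r^{-1/3})\qquad(r\le t\le\theta).$$

Second, before $\theta$ the martingales $Y_{ij}$ have increments $O(1/t)$. By Doob's inequality, with probability $1-O(r^{-1/3})$ none of them moves by more than $r^{-1/3}$ between steps $r$ and $\theta$.

For large $r$ both events occur together with positive probability. On their intersection,
$$y_{ij}(t)=y_{ij}(r)+\tau_i(t)-\tau_i(r)+O(r^{-1/3})\qquad(r\le t\le\theta).$$
Comparing along rows and between twins, all $y_{ij}(t)$ are within $O(r^{-1/3})$ of each other. For large $r$ this forces $\theta=\infty$. The limiting shares are then within a factor $e^\varepsilon$ of $\nu$. □

## VIII AFTERMATH

Among power laws, rewarding donors in proportion to their gifts is the strongest loyalty that keeps the network open. Any larger exponent eventually closes it into pairs. Extra tokens, unequal weights and the timing of gifts do not move this threshold.

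The game, its twin cells and the question of the Community Effect come from Weijland [1]. Proportional reciprocation of divisible goods is the deterministic proportional response dynamics of Wu and Zhang [8]. Skyrms and Pemantle [9] introduced stochastic network formation by reinforcement. In their models all agents act in every round, and a visit reinforces the preference of the visitor or of both parties. They find pairs and stars when the past is discounted.

The closest mathematical results concern the edge-reinforced random walk, in which both directions of an edge share one counter. Sellke conjectured that this walk is trapped on one edge whenever $\sum 1/W<\infty$. This was proved by Limic [3] for powers, by Limic and Tarrès [4] for nondecreasing $W$, and by Cotar and Thacker [5] in general. Several interacting walkers have been studied on polygons [10], and on a segment and the integers [11]. Erhard, Franco and Reis [12] reward net crossings in the *same* direction, and their walk is trapped on a circuit. We know of no earlier analysis, on graphs with cycles, of the rule in Definition I.1, where a crossing reinforces only the reverse arc.

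Several of our tools have a history. For a token of weight 1, the product of the ratios $\rho_s$ in Theorem III.3 compares a Markov chain with its instantaneous time reversal. Statistical physics knows it as the martingale of the housekeeping heat [13]. What we add is that its logarithm controls the debts, for weighted tokens under any schedule. The clocks of Section II are a martingale form of Rubin's construction [2]. Lemma V.1 follows the idea of non-convergence to unstable points [14], with a Poisson equation as in [15]. Lemma VI.1 is modeled on the path-independent bound of Cotar and Limic that is used in [5].

Three questions remain open here.

*Irregular loyalty*
The theorem of [5] needs no condition on the shape of $W$. We use log-concavity in Lemma III.2, the tail condition in Lemma IV.1, and the smoothness conditions in Sections IV and V. Does Theorem V.2 hold for every loyalty function?

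*Logit choice with several tokens*
Theorem VI.2 is limited to one token, because (11) needs each receiver to be the next submitter. The Debt Theorem does hold for logit choice with several tokens, but we have not derived stabilization from it in that case.

*Mixed populations*
If agents have different loyalty functions, the logarithm of $\rho_s$ no longer matches the debt of Definition III.1. Can a few very loyal agents capture all the tokens from a weakly loyal majority?
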